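# Finite Explanations and Exact Inference for Two-Valued Queries to Bounded Probabilistic Logic Programs That Are Range-Restricted or Sound

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact inference under the distribution semantics usually proceeds by finding a finite covering set of finite explanations for the query. Riguzzi and Swift showed that such a set exists for Logic Programs with Annotated Disjunctions (LPADs) that are bounded term-size and sound, where sound means that no atom is undefined in any world. Their termination theorem for the algorithm PITA also requires fixed-order stratification.

We show that soundness can be dropped for range-restricted programs: it suffices that a bounded term-size query is itself undefined with probability zero. The term-size bound can also be weakened to a local condition, which is necessary as well for range-restricted programs without negation. For sound programs, range-restricted or not, we allow infinite models. If each world has finitely many true atoms beyond those true in all worlds, then there are finitely many models, and each query is described up to a null set by finitely many finite composite choices. Even this weaker description can fail for bounded term-size programs that are neither range-restricted nor sound.

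We also give an inference procedure that needs no stratification. For rational annotations it computes the exact probability of every almost surely two-valued ground query to a bounded term-size LPAD that is range-restricted or sound. If only almost every world has finitely many true atoms, it gives certified approximations of any precision.

## 1 Introduction

Probabilistic logic programs describe uncertain relational domains by attaching probabilities to clauses. Under the distribution semantics (Sato 1995), a program stands for a random normal program, called a world, and a query receives the probability of being true in that world. PRISM, ProbLog, the Independent Choice Logic and LPADs (Vennekens et al. 2004) all work in this way. We use the syntax of LPADs.

With function symbols, a world results from infinitely many choices. Inference by decision diagrams requires that the query depend on finitely many of them, that is, that it have a finite covering set of finite explanations. Riguzzi and Swift (2013, Theorem 2) established this for *sound*, *bounded term-size* LPADs. Their Theorem 4 states that PITA finds such a set when the program is also fixed-order dynamically stratified, and they left inference for the remaining sound programs as future work. Riguzzi (2016) later assigned probabilities to queries without any finiteness condition, using infinite sets of explanations. That result addresses the existence of the probability. The present paper concerns the stronger properties of finiteness and exact computability.

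Our results are as follows.

1. For range-restricted programs, soundness is replaced by the requirement that the query be undefined with probability zero. Every world may contain infinitely many undefined atoms on which the query depends. The term-size bound is replaced by a weaker bound on derivations (Theorem 1 and Corollary 1).
2. For sound programs, we only ask that each world have finitely many true atoms outside a common, possibly infinite, part. We obtain finite descriptions up to null sets, and an exact criterion for all atoms to have finite covering sets. The theorem of Riguzzi and Swift is a special case (Theorem 2).
3. For programs that are range-restricted or sound, one procedure halts exactly when every world has finitely many true atoms. It then returns exact probabilities for almost surely two-valued queries (Theorem 3).

The procedure deletes all clauses with large heads and evaluates what remains. Deletion may give an undefined atom a definite value. A decidable test, however, certifies that no definite value has been changed, and a compactness argument shows that the test eventually succeeds.

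Section 2 recalls the semantics, and Section 3 introduces derivations. Section 4 states the finiteness conditions and examines their limits. Section 5 presents the procedure and Section 6 its correctness. Section 7 discusses related work and Section 8 concludes. Proofs are in the appendices.

## 2 The Distribution Semantics with Three-Valued Worlds

### 2.1 Programs and Worlds

An LPAD is a finite set of clauses
$$h_1:\alpha_1\vee\dots\vee h_n:\alpha_n\leftarrow b_1,\dots,b_l,\neg c_1,\dots,\neg c_m$$
over a finite signature. Missing probability is assigned to an extra head $null$, which we do not count as an atom. Annotations are assumed positive. This loses nothing in statements that do not mention probabilities, since these do not depend on the values of the annotations. An LPAD is *range-restricted* if every variable of a clause occurs in a positive body literal.

It is convenient to work with a *ground LPAD*. This is a countable indexed family $T$ of ground clauses over a countable set $\mathcal H$ of atoms, with bounded clause length and with annotations bounded away from zero. The grounding of an LPAD and all its subfamilies qualify, and we identify an LPAD with its grounding. For a ground clause $g$, let $g^+$ and $g^-$ be its sets of positive and of negated body atoms.

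A *world* $w$ selects one head position in each clause $g$. We write $w(g)$ for the head selected, and we also write $w$ for the resulting normal program, from which clauses selecting $null$ are removed. Selections are independent, and $\Pr$ is the completed product measure. The worlds form a compact metrizable space under the product topology, and every non-empty open set has positive probability.

Let $[Q]$ be the set of worlds whose well-founded model makes the ground atom $Q$ true, and put $\Pr(Q)=\Pr([Q])$. A *composite choice* $\kappa$ fixes the selections in some clauses, and $\omega_\kappa$ is the set of worlds extending it. For a set $K$ of composite choices, $\omega_K=\bigcup_{\kappa\in K}\omega_\kappa$. Following Poole (2000), $\kappa$ is an *explanation* of $Q$ if $\omega_\kappa\subseteq[Q]$, and $K$ is *covering* if $[Q]\subseteq\omega_K$.

**Definition 1.** $Q$ is *finitely explained* if it has a finite covering set of finite explanations. It is *almost finitely explained* if, for some finite set $K$ of finite composite choices, $[Q]$ and $\omega_K$ differ by a null set.

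By compactness, $Q$ is finitely explained exactly when $[Q]$ is both closed and open (clopen). Under either notion, $\Pr(Q)$ is a finite sum of finite products of annotations.

### 2.2 Well-Founded Models

Let $\Pi$ be a ground normal program and $S\subseteq\mathcal H$. The *reduct* of $\Pi$ by $S$ keeps the clauses $g$ with $g^-\cap S=\emptyset$ and erases their negative literals. Its least model is $\Gamma_\Pi(S)$. This set decreases as $S$ grows and increases as $\Pi$ grows. Proofs from a reduct are finite, so
$$\{w: b\in\Gamma_w(S)\}\text{ is open for all } b \text{ and } S.\tag{1}$$

We use the following standard facts (Van Gelder et al. 1991; Van Gelder 1993). The set $Tr(\Pi)$ of true atoms of the well-founded model is the least fixed point of $\Gamma_\Pi^2$. The false atoms are those outside $\Gamma_\Pi(Tr(\Pi))$, and the remaining atoms are undefined. If none is undefined, $\Pi$ is *total*, and then $Tr(\Pi)$ is the only fixed point of $\Gamma_\Pi$.

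An LPAD is *sound* if all its worlds are total. In that case we write $M(w)=Tr(w)$ and call these sets the *models* of $T$.

### 2.3 Bounded Term-size

The iterated fixed point of Przymusinski (1989) builds the well-founded model through increasing pairs $\langle Tr_\alpha;Fa_\alpha\rangle$ of true and false atoms, starting from $\langle\emptyset;\emptyset\rangle$. A clause $g$ is *used* at step $\alpha$ if its head is outside $Tr_\alpha$, $g^+\subseteq Tr_{\alpha+1}$ and $g^-\subseteq Fa_\alpha$. Every true atom has a proof made of used clauses.

Riguzzi and Swift call $T$ *bounded term-size* if, in each world, the substitutions of the used clauses have bounded size. Equivalently, each world uses finitely many ground clauses. Each world then has finitely many true atoms. The converse holds for range-restricted programs, because a used clause has a true positive body.

The *search space* of $Q$ is the least set of atoms that contains $Q$ and contains all atoms of every clause with a head in the set. These clauses form $T_Q$, and $Q$ is a *bounded term-size query* if $T_Q$ is bounded term-size.

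## 3 Derivations and Scopes

We build the true part of a well-founded model one atom at a time. This is a special form of the well-founded inductions of Denecker and Vennekens (2007).

**Definition 2 (Derivation).** A clause $g$ of $\Pi$ is *applicable* to $S$ if $g^+\subseteq S$ and $g^-\cap\Gamma_\Pi(S)=\emptyset$. A *derivation* of $\Pi$ is a finite or infinite sequence of distinct atoms, each the head of a clause applicable to the set of its predecessors. It is *in* $R$ if all its atoms belong to $R$. A finite derivation with set of atoms $S$ *decides* $Q$ as true if $Q\in S$, and as false if $Q\notin\Gamma_\Pi(S)$.

The empty sequence is a derivation. We often identify a finite derivation with its set of atoms. By Lemma 1 in Appendix A, derivations decide atoms correctly.

**Definition 3 (Scope).** Let $R\subseteq\mathcal H$.

- $R$ is a *scope* of $Q$ if almost every world has a finite derivation in $R$ that decides $Q$.
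- $T$ is *bounded on* $R$ if no world has an infinite derivation in $R$.
- $T$ is *finitely branching on* $R$ if, for each finite $S\subseteq R$, only finitely many clauses $g$ have $g^+\subseteq S$ and a head in $R$.

A range-restricted LPAD is finitely branching on every set. Boundedness is a condition on each world separately and assumes no common bound.

By (1), the worlds in which a given finite sequence is a derivation form a Borel set. Hence $[Q]$ is measurable whenever $Q$ has a scope.

## 4 Conditions for Finite Explanations

### 4.1 Programs That Need Not Be Sound

**Theorem 1.** *Let $T$ be a ground LPAD that is finitely branching and bounded on $R$. Then one finite set contains all derivations in $R$ of all worlds. Moreover, every atom with scope $R$ is true or false in every world and is finitely explained.*

**Corollary 1.** *Let $T$ be a range-restricted LPAD, sound or not. Every ground bounded term-size query that is undefined with probability zero is finitely explained.*

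The intuition is as follows. A derivation can rely on infinitely many choices, because it asserts that certain atoms have no proof. Such assertions survive passage to a limit of worlds. Arbitrarily long derivations in different worlds therefore yield an infinite derivation in one world, and so their lengths must be bounded. The worlds where the query is true and those where it is false then form two complementary closed sets.

Without negation, the condition cannot be weakened.

**Proposition 1.** *Let $T$ be a range-restricted LPAD without negation. A ground atom is finitely explained if and only if it has a scope on which $T$ is bounded.*

**Example 1.** Consider
$$\begin{array}{lll}
n(0)\leftarrow\neg q. & n(s(X))\leftarrow n(X). & h(X):\tfrac12\vee t(X):\tfrac12\leftarrow n(X).\\
e\leftarrow h(X),t(X). & q\leftarrow\neg e. & r:0.3\leftarrow q.
\end{array}$$
In every world $e\notin\Gamma_w(\emptyset)$, so the model is $\{q\}$ or $\{q,r\}$. The program is sound and bounded term-size. It is not fixed-order stratified: in a world that selects $h(0)$, left-to-right evaluation of $e$ reaches $\neg q$. The termination theorem for PITA therefore does not cover it.

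Now add
$$u\leftarrow\neg u.\qquad m(0)\leftarrow u.\qquad m(s(X))\leftarrow m(X).\qquad q\leftarrow m(X).$$
Every world has infinitely many undefined atoms in the search space of $r$. The true atoms are unchanged and $r$ is still two-valued, so Corollary 1 applies.

**Example 2.** The following program is a Markov chain with unbounded time.
$$\begin{array}{l}
next(0,s(0)).\qquad next(s(X),s(Y))\leftarrow next(X,Y).\qquad at(0,a).\\
at(Y,Z):0.9\vee at(Y,b):0.1\leftarrow next(X,Y),at(X,Z).
\end{array}$$
The query $at(s^N(0),a)$ is not bounded term-size, since its search space contains every $next$ atom. The finitely many atoms with at most $N$ occurrences of $s$ in each argument form a scope, so Theorem 1 applies.

### 4.2 Programs That Need Not Be Range-Restricted

A clause $g$ *fires* in a set $M$ if $g^+\subseteq M$ and $g^-\cap M=\emptyset$.

**Theorem 2.** *Let $T$ be a sound ground LPAD and let $B$ be the set of atoms true in all worlds. Suppose that $M(w)\setminus B$ is finite for every $w$. Then:*

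1. *$T$ has finitely many models.*
2. *Every atom is almost finitely explained.*
3. *All atoms are finitely explained if and only if, for each model $M$, only finitely many clauses fire in $M$ and have a head atom outside $M$.*
4. *The condition in item 3 holds if $T$ is bounded term-size.*

The set $B$ may be infinite. It can contain, for instance, the relations defined by list or arithmetic predicates. Items 3 and 4 together give Theorem 2 of Riguzzi and Swift.

Here infinitely many clauses may fire in a finite model, so the model of a limit of worlds need not be the limit of their models. The proof repairs the limit world. It groups the troublesome clauses into sunflowers and changes selections within each, until the repaired world acts on every model as the sequence eventually does. Its own model is then the model of almost all worlds in the sequence.

### 4.3 Limits of the Conditions

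The programs below are over the symbols $0$ and $s$.

**Example 3 (two-valuedness is needed in Corollary 1).** Consider
$$n(0)\leftarrow\neg q.\qquad n(s(X)):\tfrac12\vee e:\tfrac12\leftarrow n(X).\qquad q\leftarrow\neg e.$$
In the world that never selects $e$, the only true atom is $q$. In every other world $q,e\in\Gamma_w(\emptyset)$, no atom is true, and $q$ is undefined. The program is range-restricted and bounded term-size, but $[q]$ is a single world and is not open.

**Example 4 (the null set is needed in Theorem 2).** The program $q:\frac12\leftarrow\neg r(s(X))$ is sound, with models $\emptyset$ and $\{q\}$. The set $[q]$ omits exactly one world and is not closed.

This program is not bounded term-size, since a world may use infinitely many instances of its clause. The characterization of bounded term-size by finitely many true atoms in Theorem 1 of Riguzzi and Swift thus needs a hypothesis such as range restriction. We use it only in that case.

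**Example 5 (soundness and range restriction cannot both be dropped).** Consider
$$\begin{array}{l}
n(0)\leftarrow\neg n(s(X)),\neg late(X).\\
n(s(X)):\tfrac14\vee stop(X,0):\tfrac14\vee stop(X,s(0)):\tfrac12\leftarrow n(X).\\
late(s(X))\leftarrow stop(X,Y),u.\qquad late(s(X))\leftarrow late(X).\\
u\leftarrow\neg u.\qquad q\leftarrow stop(X,0).
\end{array}$$
Identify numerals with integers. If $w$ never selects a $stop$ head, no clause is used and $q$ is false.

Otherwise let $stop(k,y)$ be the selected $stop$ head with least $k$. Let $S$ consist of $n(0),\dots,n(k)$, $stop(k,y)$, and also $q$ if $y=0$. Then
$$\Gamma_w(\emptyset)=\Gamma_w(S)=S\cup\{u\}\cup\{late(j):j>k\}.$$
Only the instance $X=k$ of the first clause is used, and $Tr(w)=S$.

So the program is bounded term-size and $q$ is two-valued in every world. However,
$$\Pr(q)=\sum_{k\ge0}4^{-k-1}=\tfrac13 ,$$
while every finite set of finite composite choices has dyadic probability. Hence $q$ is not even almost finitely explained.

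## 5 Inference by Truncation

Fix $R\subseteq\mathcal H$. For a finite $V\subseteq\mathcal H$, let $\Pi_V$ consist of the clauses of $\Pi$ whose head is in $V$.

**Definition 4 (Adequacy).** $V$ is *adequate* for $\Pi$ if the following holds for every derivation $S$ of $\Pi_V$ in $R$. Each clause $g$ of $\Pi$ with head in $R$, $g^+\subseteq S$ and $g^-\cap\Gamma_{\Pi_V}(S)=\emptyset$ has its head in $V$.

Negation is evaluated here in the truncated program. This is what will make the test decidable.

The program $w_V$ can still have infinitely many clauses, so we summarize them. Consider only the clauses $g$ of $T$ with $g^+\subseteq V$. The *shape* of such a clause is obtained by erasing the annotations and replacing each atom outside $V$ by $*$. There are finitely many shapes. Call a shape *infinite* if infinitely many clauses have it, and let $G_V$ be the finite set of clauses of the other shapes.

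A world is *generic* for $V$ if every head position of every infinite shape is selected in some clause of that shape. By Lemma 4 in Appendix B, almost all worlds are generic, and in generic worlds the selections on $G_V$ determine the well-founded model of $w_V$. Let $K_V(Q)$ be the set of selections on $G_V$ for which $Q$ is true in that model. For range-restricted programs there are no infinite shapes, and all worlds are generic.

**Procedure.** Let $V_d$ be the set of atoms of size at most $d$. For $d=0,1,2,\dots$:

1. Compute $K_d=K_{V_d}(Q)$ and $p_d=\Pr(\omega_{K_d})$.
2. Compute the probability $\varepsilon_d$ that $V_d$ is not adequate for the world, and report $(p_d,\varepsilon_d)$.
3. If $V_d$ is adequate for every world, halt and return $K_d$ and $p_d$.

## 6 Correctness of the Procedure

**Theorem 3.** *Let $T$ be an LPAD with rational annotations and $Q$ a ground atom. Assume either that (a) $T$ is range-restricted and a membership test for $R$ is given, or that (b) $T$ is sound and $R=\mathcal H$. Then:*

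1. *Every round is computable, and the procedure halts if and only if $T$ is bounded on $R$.*
2. *If $R$ is a scope of $Q$, then $|\Pr(Q)-p_d|\le\varepsilon_d$ for all $d$. On halting $p_d=\Pr(Q)$, and $K_d$ is a covering set of explanations provided $Q$ is finitely explained.*
3. *As $d\to\infty$, $\varepsilon_d$ tends to the probability that a world has an infinite derivation in $R$.*

**Corollary 2.** *Let $T$ be a range-restricted or sound LPAD with rational annotations, and let the ground atom $Q$ be undefined with probability zero.*

1. *If $T$ is bounded term-size, one can compute $\Pr(Q)$ and a finite covering set of finite explanations of $Q$.*
2. *The same holds if $T$ is range-restricted, $Q$ is a bounded term-size query, and a membership test for its search space is given.*
3. *If almost every world has finitely many true atoms, one can compute $\Pr(Q)$ to any prescribed precision.*

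*Moreover, bounded term-size is a semi-decidable property of range-restricted LPADs.*

**Example 6 (the membership test in item 2 is needed).** Take a deterministic two-counter machine that empties its counters before halting. Write the fact $c(halt,0,0)$. For each transition, write a clause with the current configuration in the head and the next one in the body, such as $c(i,X,Y)\leftarrow c(j,s(X),Y)$. This program is range-restricted and has no negation.

The search space of the initial configuration $Q$ is the run of the machine. So $T_Q$ either is finite or contains no fact, and $Q$ is bounded term-size in both cases. Yet $Q$ is true exactly when the machine halts. No algorithm given only $T$ and $Q$ can therefore answer all bounded term-size queries.

## 7 Related Work

The closest work is Riguzzi and Swift (2013). It introduced the bounded term-size condition used here, and the strategy of passing from a bound in each world to a common bound. Our proofs of the common bound are different, and the one for Theorem 1 does not require total models. Riguzzi (2016) treats the existence of probabilities for a much wider class, in which queries need not be finitely explained. Riguzzi and Swift (2014) study the termination of tabling on normal programs with finite three-valued models. Theorem 1 imposes no finiteness on undefined atoms and applies to all worlds at once. Cozman and Mauá (2017) study probabilities of three-valued outcomes without function symbols.

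For range-restricted programs without negation, a common bound follows from König's lemma applied to the tree of bottom-up executions, such as the chase tree of Bárány et al. (2017). With recursion through negation, the applicability of a clause can depend on infinitely many choices that have not been made, as in Example 3.

Gerlach et al. (2024) search for finite answer sets by enlarging a grounding until a candidate satisfies the omitted rules. Our stopping test is a well-founded counterpart of this idea, but the two settings behave differently. They exhibit a range-restricted program with infinitely many finite answer sets and no infinite one, and prove that having only finite answer sets is $\Pi^1_1$-complete. For range-restricted LPADs, finiteness in every world gives a common bound and is semi-decidable.

Radial restraint (Grosof and Swift 2013) also cuts off large terms. It makes them undefined and so loses information, whereas our truncation makes them false and relies on the query being two-valued. The symbolic well-founded models of Bogaerts and Van den Broeck (2015) offer a way to evaluate each truncation for all worlds simultaneously.

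The appendices use two further known ideas: sunflowers (Erdős and Rado 1960), and the relevance and cumulativity of the well-founded semantics (Dix 1995). We prove the forms we need.

## 8 Conclusion and Future Work

For range-restricted LPADs, a bounded term-size query is finitely explained as soon as it is almost surely two-valued. For sound LPADs, finitely many true atoms per world outside a common part already force finitely many models. For bounded term-size programs in either class, exact inference on almost surely two-valued queries needs no stratification.

The procedure has not been implemented, and we make no claim about its efficiency. It is not a tabled evaluation, and whether PITA extended with delaying and simplification can reach the same class remains open. Another question is how to find small scopes automatically.

## References

- Bárány, V., ten Cate, B., Kimelfeld, B., Olteanu, D. and Vagena, Z. 2017. Declarative probabilistic programming with Datalog. *ACM Transactions on Database Systems* 42(4).
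- Bogaerts, B. and Van den Broeck, G. 2015. Knowledge compilation of logic programs using approximation fixpoint theory. *Theory and Practice of Logic Programming* 15. arXiv:1507.06554.
- Cozman, F. G. and Mauá, D. D. 2017. On the semantics and complexity of probabilistic logic programs. *Journal of Artificial Intelligence Research* 60, 221–262.
- Denecker, M. and Vennekens, J. 2007. Well-founded semantics and the algebraic theory of non-monotone inductive definitions. In *LPNMR*.
- Dix, J. 1995. A classification theory of semantics of normal logic programs, I and II. *Fundamenta Informaticae* 22(3).
- Erdős, P. and Rado, R. 1960. Intersection theorems for systems of sets. *Journal of the London Mathematical Society* 35.
- Gerlach, L., Carral, D. and Hecher, M. 2024. Finite groundings for ASP with functions: A journey through consistency. arXiv:2405.15794.
- Grosof, B. and Swift, T. 2013. Radial restraint: A semantically clean approach to bounded rationality for logic programs. In *AAAI*.
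- Poole, D. 2000. Abducing through negation as failure: Stable models within the independent choice logic. *Journal of Logic Programming* 44.
- Przymusinski, T. 1989. Every logic program has a natural stratification and an iterated least fixed point model. In *PODS*.
- Riguzzi, F. 2016. The distribution semantics for normal programs with function symbols. *International Journal of Approximate Reasoning* 77.
- Riguzzi, F. and Swift, T. 2013. Well-definedness and efficient inference for probabilistic logic programming under the distribution semantics. *Theory and Practice of Logic Programming* 13(2). arXiv:1110.0631.
- Riguzzi, F. and Swift, T. 2014. Terminating evaluation of logic programs with finite three-valued models. *ACM Transactions on Computational Logic* 15(4).
- Sato, T. 1995. A statistical learning method for logic programs with distribution semantics. In *ICLP*.
- Van Gelder, A. 1993. The alternating fixpoint of logic programs with negation. *Journal of Computer and System Sciences* 47(1).
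- Van Gelder, A., Ross, K. A. and Schlipf, J. S. 1991. The well-founded semantics for general logic programs. *Journal of the ACM* 38(3).
- Vennekens, J., Verbaeten, S. and Bruynooghe, M. 2004. Logic programs with annotated disjunctions. In *ICLP*.

## Appendix A. Proofs for Programs That Need Not Be Sound (Section 4.1)

**Lemma 1.** *Let $\Pi$ be a ground normal program.*

1. *The atoms of a derivation are true. An atom decided by a derivation has the value decided.*
2. *A finite derivation that cannot be prolonged lists $Tr(\Pi)$ and decides every atom that is not undefined.*

*In particular, $Tr(\Pi)$ is finite if and only if $\Pi$ has no infinite derivation.*

*Proof.* Write $Tr=Tr(\Pi)$ and $\Gamma=\Gamma_\Pi$. If $S\subseteq Tr$, then $\Gamma(Tr)\subseteq\Gamma(S)$. So atoms outside $\Gamma(S)$ are false, and the head of a clause applicable to $S$ lies in $\Gamma^2(Tr)=Tr$. Induction gives item 1.

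If $S$ cannot be prolonged, it is closed under the reduct by $\Gamma(S)$. Hence $\Gamma^2(S)\subseteq S$, and so $Tr\subseteq S$. With item 1 this gives $S=Tr$, and item 2 follows. ∎

**Lemma 2.** *Let $V$ be finite.*

1. *A derivation of $\Pi$ in $V$ is a derivation of $\Pi_V$. What it decides in $\Pi$, it decides in the same way in $\Pi_V$.*
2. *If $V$ is adequate for $\Pi$, every derivation of $\Pi$ in $R$ is in $V$.*
3. *If $\Pi$ is total and $Tr(\Pi)\subseteq V$, then $\Pi$ and $\Pi_V$ have the same well-founded model, and $V$ is adequate for $\Pi$.*

*Proof.* Item 1 follows from $\Gamma_{\Pi_V}(S)\subseteq\Gamma_\Pi(S)$.

For item 2, suppose that an initial segment $S$ of the derivation is in $V$. By item 1 it is a derivation of $\Pi_V$. The clause $g$ that gives the next atom has $g^+\subseteq S$ and $g^-\cap\Gamma_{\Pi_V}(S)=\emptyset$. By adequacy, the next atom is in $V$.

For item 3, Lemma 1 provides a derivation of $\Pi$ in $V$ that decides every atom. By item 1 the two well-founded models coincide. A clause as in Definition 4 has a true body in this model, by Lemma 1. Its head is therefore in $Tr(\Pi)\subseteq V$. ∎

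**Lemma 3.** *Let $T$ be finitely branching and bounded on $R$. Let $V_0\subseteq V_1\subseteq\cdots$ be finite sets with union $\mathcal H$. Then, for all large $d$, $V_d$ is adequate for every world.*

*Proof.* Put $L_0=\emptyset$. Let $L_{k+1}$ consist of $L_k$ and the heads in $R$ of the clauses $g$ with $g^+\subseteq L_k$. By finite branching, each step involves finitely many clauses, so each $L_k$ is finite. In any subprogram of any world, the first $k$ atoms of a derivation in $R$ lie in $L_k$.

Suppose the claim fails. Then for infinitely many $d$ there are a world $w^d$, a derivation $\delta_d$ of $(w^d)_{V_d}$ in $R$, and a clause with positive body in $\delta_d$ and a head in $R\setminus V_d$. If $\delta_d$ has length at most $k$, that head is in $L_{k+1}$. Since $L_{k+1}\subseteq V_d$ for large $d$, the lengths of the $\delta_d$ tend to infinity.

There are finitely many possibilities for the $i$-th atom of $\delta_d$ and for the clause that gives it. By compactness and diagonalization, pass to a subsequence on which $w^d$ converges to a world $w$ and, for each $i$, this atom and this clause are eventually constant. Call them $a_i$ and $g_i$, and let $S_i=\{a_1,\dots,a_i\}$. The $a_i$ are distinct members of $R$, with $w(g_i)=a_i$ and $g_i^+\subseteq S_{i-1}$.

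Suppose $b\in g_i^-\cap\Gamma_w(S_{i-1})$. A proof of $b$ uses finitely many clauses of $w$. For large $d$ in the subsequence these clauses belong to $w^d$ and have their heads in $V_d$. So $b\in\Gamma_{(w^d)_{V_d}}(S_{i-1})$, which contradicts the applicability of $g_i$ in $\delta_d$.

Thus $a_1,a_2,\dots$ is an infinite derivation of $w$ in $R$, contradicting boundedness. ∎

**Proof of Theorem 1.** By Lemmas 3 and 2(2), one finite set $V\subseteq R$ contains all derivations in $R$ of all worlds.

Let $\delta=(a_1,\dots,a_k)$ be a sequence of distinct atoms of $V$, with initial sets $S_i$. The worlds in which $\delta$ is a derivation form the set
$$D_\delta=\bigcap_{i=1}^k\ \bigcup_{g}\ \{w: w(g)=a_i,\ g^-\cap\Gamma_w(S_{i-1})=\emptyset\},$$
where $g$ ranges over the clauses that have a head $a_i$ and satisfy $g^+\subseteq S_{i-1}$. Each union is finite, so $D_\delta$ is closed by (1).

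Let $Q$ have scope $R$, and put
$$X^+=\bigcup_{\delta\ni Q}D_\delta,\qquad X^-=\bigcup_\delta\big(D_\delta\cap\{w:Q\notin\Gamma_w(\delta)\}\big).$$
There are finitely many sequences $\delta$, so both sets are closed. By Lemma 1, $Q$ is true on $X^+$ and false on $X^-$.

The complement of $X^+\cup X^-$ is open. It is null because $R$ is a scope, and so it is empty. Therefore $Q$ is two-valued in every world, and $[Q]=X^+$ is clopen. ∎

**Proof of Corollary 1.** Let $R$ be the search space of $Q$, and let $w_R$ consist of the clauses of $w$ with head in $R$. The programs $w_R$ are the worlds of $T_Q$. All their atoms are in $R$, so for every $S$
$$\Gamma_w(S)\cap R=\Gamma_{w_R}(S\cap R).$$
Iterating this identity shows that $w$ and $w_R$ give the same values to the atoms of $R$. It also shows that the derivations of $w$ in $R$ are exactly those of $w_R$, and that they decide $Q$ alike in both programs.

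Each $Tr(w_R)$ is finite. By Lemma 1, $T$ is bounded on $R$, and a derivation in $R$ decides $Q$ in every world where $Q$ is not undefined. So $R$ is a scope of $Q$, and Theorem 1 applies. ∎

**Proof of Proposition 1.** Sufficiency is Theorem 1. Conversely, let $[Q]$ be clopen. Each world in $[Q]$ has a finite derivation containing $Q$. As there is no negation, this is also a derivation in every world that makes the same selections in the finitely many clauses involved. By compactness, finitely many such derivations serve all of $[Q]$.

Let $R$ be the finite set of their atoms. In a world outside $[Q]$ we have $Q\notin\Gamma_w(\emptyset)$, so the empty derivation decides $Q$. Hence $R$ is a scope. It is finite, so $T$ is bounded on it. ∎

## Appendix B. Proofs for Sound Programs (Section 4.2)

For a finite $V$, the *profile* of a world is the set of pairs consisting of a shape and a head position selected in some clause of that shape.

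**Lemma 4.** *Let $T$ be any ground LPAD and $V$ a finite set. The profile of $w$ determines the derivations and the well-founded model of $w_V$. For $R=\mathcal H$ it also determines whether $V$ is adequate for $w$. Almost every world is generic, and the profile of a generic world is determined by its selections on $G_V$.*

*Proof.* The values of $\Gamma_{w_V}$ are subsets of $V$. Therefore clauses with $g^+\not\subseteq V$, and negated atoms outside $V$, affect neither $\Gamma_{w_V}(S)$ nor applicability to $S$, for $S\subseteq V$. The profile records all the rest of $w_V$. It also records the selected heads $*$ together with their bodies, which is all that adequacy needs when $R=\mathcal H$.

Annotations are bounded away from zero. So, among infinitely many independent clauses of one shape, each head position is selected almost surely. There are finitely many shapes and positions, so almost every world is generic. The last claim follows from the definitions. ∎

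### B.1 Sunflowers

In B.1–B.4, $T$ is sound and all its models are finite. For a set $M$, define the definite program
$$\Sigma(w,M)=\{\,w(g)\leftarrow g^+ \ :\ g\text{ fires in }M,\ w(g)\ne null\,\}.$$
It consists of the clauses of the reduct of $w$ by $M$ whose bodies lie in $M$. Hence $\Gamma_w(M)=M$ exactly when $M$ is its least model. By soundness,
$$M(w)=M\iff M\text{ is the least model of }\Sigma(w,M).\tag{2}$$

A *sunflower* with *kernel* $(U,N)$ is an infinite set of clauses $g$ such that $g^+=U$, $N\subseteq g^-$, and the sets $g^-\setminus N$ are pairwise disjoint. The kernel *holds* in $M$ if $U\subseteq M$ and $N\cap M=\emptyset$. If it holds in a finite set $M$, all but finitely many members fire in $M$. If it does not hold in $M$, no member fires in $M$.

Every infinite set of clauses that fire in one finite set contains a sunflower. To see this, first make $g^+$ constant, and then use induction on a bound for $|g^-|$. If some atom lies in infinitely many of the sets $g^-$, keep those clauses, put the atom in $N$, and apply the induction hypothesis to the remainders. Otherwise choose clauses with pairwise disjoint sets $g^-$ greedily.

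**Lemma 5.** *For each model $M$, the clauses that fire in $M$ have finitely many distinct head atoms.*

*Proof.* Let $M=M(w)$ and suppose otherwise. Since clause length is bounded, there is a sunflower $g_1,g_2,\dots$ of clauses firing in $M$, with distinct head atoms $h_1,h_2,\dots$. Let $v$ select $h_i$ in $g_i$ and agree with $w$ elsewhere.

If the kernel held in $M(v)$, this finite set would contain infinitely many $h_i$. So no $g_i$ fires in $M(v)$, and $\Sigma(w,M(v))=\Sigma(v,M(v))$. By (2), $M(v)=M(w)=M$. But the kernel holds in $M$, a contradiction. ∎

### B.2 Finitely Many Models

Suppose that the worlds $w_1,w_2,\dots$ have distinct models. There are countably many models. For each model $M$, Lemma 5 leaves finitely many possible values of $\Sigma(\cdot,M)$. Passing to a subsequence, we may assume that $w_n$ converges to a world $w$ and that, for each model $M$, $\Sigma(w_n,M)$ is eventually equal to some $\Sigma^*(M)$. Convergence gives $\Sigma(w,M)\subseteq\Sigma^*(M)$.

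We construct a world $v$ such that
$$\Sigma(v,M)=\Sigma^*(M)\quad\text{for every model }M.\tag{3}$$
This suffices. Taking $M=M(v)$ in (3) and applying (2) gives $M(w_n)=M(v)$ for all large $n$, a contradiction.

A *defect* is a triple $t=(M,h,U)$ in which $M$ is a model and $(h\leftarrow U)\in\Sigma^*(M)\setminus\Sigma(w,M)$. Given a defect, choose for each large $n$ a clause $g_n$ firing in $M$ with $g_n^+=U$ and $w_n(g_n)=h$. No clause is chosen infinitely often, since $w$ would then select $h$ in it. We can therefore thin the sequence to a sunflower $\mathcal S_t$ of distinct clauses. By Lemma 5 we may also assume that $w(g)$ is constant on $\mathcal S_t$.

If the kernel of $\mathcal S_t$ holds in a model $M'$, then $g_n$ fires in $M'$ for infinitely many $n$. Consequently,
$$\text{if the kernel of }\mathcal S_t\text{ holds in a model }M',\text{ then }(h\leftarrow U)\in\Sigma^*(M').\tag{4}$$

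There are countably many defects. Choose infinite subsets $\mathcal S_t^0,\mathcal S_t^1\subseteq\mathcal S_t$ so that all these subsets, over all defects, are pairwise disjoint. This can be done by visiting each pair $(t,j)$ infinitely often and assigning to it an unassigned member of $\mathcal S_t$ at each visit. For each defect $t=(M,h,U)$, let $v$ select $h$ on $\mathcal S_t^1$. Let $v$ agree with $w$ on all other clauses.

To prove (3), fix a model $M'$.

*Inclusion $\subseteq$.* Let $g$ fire in $M'$. If $g$ lies in no $\mathcal S_t^1$, its contribution is in $\Sigma(w,M')\subseteq\Sigma^*(M')$. If $g\in\mathcal S_t^1$, the kernel of $\mathcal S_t$ holds in $M'$, and (4) applies.

*Inclusion $\supseteq$.* Let $(h\leftarrow U)\in\Sigma^*(M')$. If $t=(M',h,U)$ is a defect, any member of $\mathcal S^1_t$ contributes this clause to $\Sigma(v,M')$. Otherwise some $g$ contributes it to $\Sigma(w,M')$. If $g$ lies in no $\mathcal S_{t'}^1$, it does so under $v$ as well. If $g\in\mathcal S_{t'}^1$, the kernel of $\mathcal S_{t'}$ holds in $M'$, so some $g'\in\mathcal S_{t'}^0$ fires in $M'$. This clause has $g'^+=U$ and $v(g')=w(g')=w(g)=h$.

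This proves (3), and hence item 1 of Theorem 2 for finite models.

### B.3 Explanations

Let $V$ be the union of the models, which is now known to be finite. By Lemma 2(3), $w$ and $w_V$ have the same well-founded model. By Lemma 4, $[Q]$ and $\omega_{K_V(Q)}$ agree on the generic worlds, which have probability one. This proves item 2.

For item 3, assume the stated condition and let $M=M(w)$. Let $G$ consist of the clauses that fire in $M$ and have a head atom outside $M$, together with finitely many clauses whose contributions to $\Sigma(w,M)$ prove all of $M$. Then $G$ is finite. If $v$ agrees with $w$ on $G$, then $\Sigma(v,M)$ proves all of $M$ and has no head outside $M$. By (2), $M(v)=M$. So the model is a locally constant function of the world, and every $[Q]$ is clopen.

Conversely, let every $[Q]$ be clopen. Finitely many atoms distinguish the finitely many models. Hence, for each model $M$, there is a finite composite choice $\kappa$ such that $M(v)=M$ on $\omega_\kappa$. Suppose a clause not fixed by $\kappa$ fires in $M$ and has a head atom outside $M$. Selecting that head in a world of $\omega_\kappa$ contradicts (2). So only finitely many clauses are of this kind.

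### B.4 Bounded Term-size Programs

We first note that in the iterated fixed point of a normal program
$$Fa_{n+1}=\mathcal H\setminus\Gamma(Tr_n).\tag{5}$$
Indeed, step $n$ adds to $Fa_n$ the largest set $F$ of new atoms such that each clause for an atom of $F$ has a negated atom in $Tr_n$ or a positive body atom in $Fa_n\cup F$. Assume inductively that $Fa_n\cap\Gamma(Tr_n)=\emptyset$. The set $\mathcal H\setminus(\Gamma(Tr_n)\cup Fa_n)$ has the required property. By induction on proofs, no set with this property meets $\Gamma(Tr_n)$. This gives (5), and the inductive assumption persists because $\Gamma(Tr_{n+1})\subseteq\Gamma(Tr_n)$. When there are finitely many true atoms, (5) shows that the iteration stops after finitely many steps.

Let $T$ be sound and bounded term-size, so that its models are finite. Suppose that the condition of item 3 fails for $M=M(w)$. By Lemma 5 there is a sunflower $\mathcal S$ of clauses firing in $M$ that share a head atom $h\notin M$, and on which $w(g)$ is constant. Let $(U,N)$ be its kernel. For $Z\subseteq\mathcal S$ with both $Z$ and $\mathcal S\setminus Z$ infinite, let $w^Z$ select $h$ on $Z$ and agree with $w$ elsewhere.

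Let $X$ be finite. If $N\cap X\neq\emptyset$, no member of $\mathcal S$ survives in a reduct by $X$. Otherwise all but finitely many survive. So the reduct of $w^Z$ by $X$ equals that of $w$, with $h\leftarrow U$ added when $N\cap X=\emptyset$. Thus $\gamma(X)=\Gamma_{w^Z}(X)$ does not depend on $Z$, and $\Gamma_w(X)\subseteq\gamma(X)$. By uniqueness of fixed points, all the worlds $w^Z$ have the same finite model $M'$.

By (5), each set $Fa_n$ of each $w^Z$ belongs to the finite family
$$\{\emptyset\}\cup\{\mathcal H\setminus\gamma(X):X\subseteq M'\}.$$
By the pigeonhole principle, choose $Z$ so that, for each $F$ in this family, $g^-\subseteq F$ holds for all $g\in Z$ or for none. In $w^Z$ the members of $Z$ have the same head and the same positive body, so they are used at the same steps. Only finitely many clauses are used. Hence no member of $Z$ is used.

The used clauses of $w^Z$ therefore belong to $w$. They prove all of $M'$, and their negated atoms lie outside $M'$. Hence
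$$M'\subseteq\Gamma_w(M')\subseteq\gamma(M')=M',$$
and so $M'=M(w)=M$. The kernel holds in $M$, so $h\in\gamma(M)=M$. This contradiction proves item 4.

### B.5 Infinite Models

It remains to prove items 1–3 when only the sets $M(w)\setminus B$ are finite. Form $T'$ from $T$ as follows.

- Replace by $null$ every head of a clause with $g^-\cap B\neq\emptyset$.
- Replace by $null$ every head that belongs to $B$.
- Erase the atoms of $B$ from positive bodies.

Worlds $w$ of $T$ correspond to worlds $w'$ of $T'$ with the same selections.

Let $M=M(w)$ and $X\subseteq\mathcal H\setminus B$. Then $\Gamma_{w'}(X)\cup B$ is the least superset of $B$ that is closed under the reduct of $w$ by $X\cup B$. So
$$\Gamma_w(X\cup B)\subseteq\Gamma_{w'}(X)\cup B.$$
Equality holds if $X\subseteq M$, because then $B\subseteq M=\Gamma_w(M)\subseteq\Gamma_w(X\cup B)$.

It follows that $M\setminus B$ is a fixed point of $\Gamma_{w'}$, so $Y=Tr(w')$ is contained in $M\setminus B$. Moreover,
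$$\Gamma_w^2(Y\cup B)=\Gamma_w(\Gamma_{w'}(Y)\cup B)\subseteq\Gamma_{w'}^2(Y)\cup B=Y\cup B.$$
Hence $M\subseteq Y\cup B$, and $w'$ is total with model $M\setminus B$.

Thus $T'$ is sound and has finite models, so B.2 and B.3 apply to it. Atoms outside $B$ have the same events in $T$ and $T'$, and atoms in $B$ are explained by the empty composite choice. A clause of $T$ fires in $M$ with a head atom outside $M$ exactly when its counterpart does so for $M\setminus B$. Items 1–3 therefore transfer to $T$. This completes the proof of Theorem 2. ∎

## Appendix C. Proof of the Correctness Theorem (Section 6)

**Proof of Theorem 3.**

*Computability of a round.* Let $V=V_d$. In case (a), the clauses with $g^+\subseteq V$ are finite in number and are found by matching bodies against $V$. Their selections, together with the test for $R$, determine the well-founded model of $w_V$ and the adequacy of $V$. All these selections can be enumerated.

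In case (b), if the Herbrand universe is finite, ground $T$ completely. Otherwise let $D$ be the finite set of terms occurring in atoms of $V$, including subterms. Abstract a grounding substitution by replacing every value outside $D$ by $*$. An atom containing a variable with such a value lies outside $V$. So the abstraction determines whether $g^+\subseteq V$, and it determines the shape of $g$.

There are finitely many abstractions. Each stands for one instance if it contains no $*$, and for infinitely many otherwise. We can therefore compute $G_V$ and the infinite shapes. The possible profiles arise from arbitrary selections on $G_V$ and an arbitrary non-empty set of head positions for each infinite shape. By Lemma 4, enumerating them decides the stopping test, and enumerating the generic ones gives $K_d$, $p_d$ and $\varepsilon_d$.

*Halting.* If the procedure halts, $T$ is bounded on $R$ by Lemma 2(2). Conversely, let $T$ be bounded on $R$. In case (a) the procedure halts by Lemma 3. In case (b) all models are finite by Lemma 1. By Theorem 2(1) some $V_d$ contains them all, and Lemma 2(3) applies.

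*Error bound.* Let $R$ be a scope of $Q$. Almost every world $w$ is generic for $V_d$ and has a derivation in $R$ that decides $Q$. If $V_d$ is adequate for such a world, this derivation is in $V_d$ by Lemma 2(2). By Lemmas 2(1) and 1, $Q$ then has the same value in $w$ and $w_{V_d}$. So the symmetric difference of $[Q]$ and $\omega_{K_d}$ has probability at most $\varepsilon_d$.

On halting, $\varepsilon_d=0$. If $Q$ is also finitely explained, the symmetric difference is open and null, and hence empty. Then $K_d$ is a covering set of explanations.

*Convergence.* Fix a world $w$. If it has an infinite derivation in $R$, no $V_d$ is adequate for it, by Lemma 2(2). If it has none, $V_d$ is adequate for it for all large $d$. In case (a) this follows from Lemma 3, applied to $w$ viewed as a ground LPAD with a single world. In case (b) it follows from Lemmas 1 and 2(3). Bounded convergence now gives item 3. ∎

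**Proof of Corollary 2.** In items 1 and 3, $\mathcal H$ is a scope of $Q$ by Lemma 1, and we run the procedure with $R=\mathcal H$.

In item 1, $T$ is bounded on $\mathcal H$, so the procedure halts. The query is finitely explained, by Theorem 1 if $T$ is range-restricted and by Theorem 2 if $T$ is sound. Theorem 3(2) gives the claim. For item 2, argue in the same way with the search space as $R$, using the proof of Corollary 1.

In item 3, $\varepsilon_d\to0$ by Theorem 3(3). It suffices to stop when $\varepsilon_d$ falls below the prescribed error.

Finally, a range-restricted LPAD is bounded term-size exactly when it is bounded on $\mathcal H$. By Theorem 3(1), this holds exactly when the stopping test succeeds in some round. ∎
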